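# The Depth Cost of the Minimum Width for Universal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai (2023) proved that leaky-ReLU+ABS networks of width $\max(d_x,d_y)$ are dense in $L^p([0,1]^{d_x},\mathbb R^{d_y})$, and that no activation allows a smaller width. We determine how deep these networks must be. When $d_x=d_y=1$, the best error at depth $L$ is of order exactly $1/L$ for every nonaffine $C^1$ function. On Lipschitz functions, no width-one network improves this rate using piecewise linear, sine, tanh, GELU or SiLU neurons. The obstruction is not a lack of capacity: a chain of $O(\sqrt N)$ absolute values memorizes any $N$ bits. In all other dimensions, leaky-ReLU networks of the minimum width approximate functions of Hölder smoothness $r>0$ with error $O(L^{-2r/d_x})$, which is optimal at every fixed width. The lower bound for general activations uses cross-ratio estimates from one-dimensional dynamics. The fast constructions simulate Boolean circuits with one neuron per layer.

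## 1 Introduction

A deep network has the universal approximation property (UAP) only if its width reaches a threshold depending on the input and output dimensions $d_x,d_y$ (Hanin & Sellke, 2017; Park et al., 2021a). Cai (2023) showed that every set of activations needs width at least $w^*_{\min}=\max(d_x,d_y)$. He also showed that this critical width suffices in $L^p$ on compact domains. Leaky-ReLU attains it unless $d_x=d_y=1$, and in that case one adds the absolute value (ABS) or the sine (SIN). Other proofs and activations were given by Kim et al. (2024), Rochau et al. (2024) and Shin et al. (2025).

The width in these results cannot be improved, but the depth is left open. For wider networks it is well understood. On the Hölder ball $\mathcal H^r$, ReLU networks of a large fixed width and depth $L$ have error of order $L^{-2r/d_x}$ (Yarotsky, 2018; Siegel, 2023). With SIN neurons, the error is almost exponentially small in the number of weights (Yarotsky & Zhevnerchuk, 2020).

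We ask how much of this efficiency survives at the critical width. Table 1 gives the answer. The ReLU rate survives in full, except in the one case where Cai's theorem needs a second activation.

**Table 1.** Worst-case $L^p$ error at depth $L$, for $1\le p<\infty$.

| Functions | Activation | Width | Error | Reference |
|---|---|---|---|---|
| $\mathcal H^r$, $r\le1$, $d_y=1$ | ReLU | $2d_x+10$ | $O(L^{-2r/d_x})$ | Yarotsky (2018) |
| $\mathcal H^r$, $r\le1$, $d_y=1$ | ReLU | $d_x+O(1)$ | $O(L^{-2r/d_x})$ | Liu & Chen (2024) |
| $\mathcal H^r$, $r>0$, $d_y=1$ | ReLU | $25d_x+31$ | $\Theta(L^{-2r/d_x})$ | Siegel (2023) |
| $L^p$ | Leaky-ReLU+ABS | $w^*_{\min}$ | no rate | Cai (2023) |
| $\mathcal H^1$, $d_x=d_y=1$ | Any tame$^\dagger$ | $1$ | $\Omega(L^{-1})$ | Theorem 1 |
| $\mathcal H^r$, $r\ge1$, $d_x=d_y=1$ | Leaky-ReLU+ABS | $1$ | $\Theta(L^{-1})$ | Theorem 2 |
| $\mathcal H^r$, $r>0$ | Leaky-ReLU | $\max(d_x,d_y,2)$ | $\Theta(L^{-2r/d_x})$ | Theorem 3 |

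$\dagger$ See Definition 6.

### 1.1 Contributions

1) We prove a lower bound of order $1/L$ for width-one networks over a broad class of activations, including SIN.

2) We find the exact rates at the critical width: for all $r\ge1$ when $d_x=d_y=1$, and for all $r>0$ otherwise. There are no logarithmic gaps.

3) We show that width-one ABS networks simulate circuits with four neurons per gate. Their memorization capacity is therefore of optimal order.

### 1.2 Related work

**Lower bounds.** Lower bounds on rates with unrestricted weights usually come from the VC dimension (Yarotsky, 2018; Siegel, 2023), which is $O(W^2)$ for a ReLU architecture with $W$ parameters (Goldberg & Jerrum, 1995). This method cannot give Theorem 1. At width one, the VC dimension is still of order $L^2$ for ABS (Theorem 4), and it is infinite for SIN. Counting linear pieces also fails, since there can be $2^L$ of them (Telgarsky, 2016). We instead sum cross-ratio distortion over disjoint intervals, a standard technique in one-dimensional dynamics (de Melo & van Strien, 1993).

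**Upper bounds.** The closest result to Theorem 3 is that of Liu & Chen (2024), whose width exceeds $d_x$. Quantitative estimates at width $\max(d_x,d_y)+1$ appear in arXiv:2612.08525. For memorizing $N$ separated points, Park et al. (2021b) use width $3$ and $\tilde O(N^{2/3})$ parameters, and Vardi et al. (2022) use width $12$ and $\tilde O(\sqrt N)$ parameters. Theorem 4 reaches width one, although it requires inputs of finite precision. Our networks in Theorem 3 follow the encoder-memorizer-decoder layout of Park et al. (2021a). The monotone maps and shears we build from leaky-ReLU go back to Duan et al. (2022).

**Circuits and interval maps.** Keeping each gate of a circuit in its own block of digits is the idea behind the P-completeness of iterated remainders (Karloff & Ruzzo, 1989). We implement it with folds. The lookup in Lemma 11 is the classical row-column construction for unbounded fan-in circuits (see Dančík, 1996). Lemma 12 follows the local coding principle of Lupanov (1965). Computing with the baker's map is familiar from Moore (1990).

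### 1.3 Organization

Section 2 states the results. Section 3 treats dimension one, Section 4 relates width-one networks to circuits, and Section 5 treats the remaining dimensions. Section 6 concludes. These sections give the lemmas and ideas, and the Appendix contains the proofs.

## 2 Main results

A network of width $w$ and depth $L$ is a map
$$F=A_L\circ g_L\circ A_{L-1}\circ\cdots\circ g_1\circ A_0. \tag{1}$$
The $A_i$ are affine, and each $g_i$ acts coordinatewise on at most $w$ coordinates. Each neuron may use any of the permitted activations, and the weights are unrestricted. Leaky-ReLU is $\sigma(t)=\max(t,\alpha t)$, with $\alpha\in(0,1)$ fixed.

Write $r=k+\beta$, where $k\ge0$ is an integer and $0<\beta\le1$. A map $[0,1]^{d_x}\to\mathbb R^{d_y}$ belongs to $\mathcal H^r$ if, for each component, the derivatives of orders $0,\dots,k$ are bounded by $1$ and those of order $k$ are $\beta$-Hölder with constant $1$. Throughout, $1\le p<\infty$ and $L\ge1$. Unless stated otherwise, positive constants $c,C$ depend only on $\alpha,p,r,d_x,d_y$.

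The first theorem concerns *$\kappa$-tame* activations (Definition 6). Continuous piecewise linear functions with finitely many pieces, SIN, tanh, sigmoid, ELU, softplus, GELU and SiLU are all $\kappa$-tame for some $\kappa$.

**Theorem 1.** *For all integers $\kappa,L\ge1$, there is a nondecreasing $f\in\mathcal H^1$ on $[0,1]$ such that*
$$\|f-F\|_{L^1}\ge\frac1{4000\,\kappa L}$$
*for every width-one network $F$ of depth at most $L$ with $\kappa$-tame activations. The activations may vary between layers and depend on $f$.*

### 2.1 Rates in $L^p$

For $f$ on $[0,1]$, let $E_L(f)$ be the infimum of $\|f-F\|_{L^p}$ over leaky-ReLU+ABS networks of width one and depth at most $L$.

**Theorem 2.**

1) *Every $1$-Lipschitz $f$ satisfies $E_L(f)\le C/L$.*

2) *For every nonaffine $f\in C^1[0,1]$, there is $c_f>0$ such that $E_L(f)\ge c_f/L$ for all $L$.*

3) *With SIN in place of ABS, every $f\in\mathcal H^1$ can be approximated with error at most $C\log(L+1)/L$.*

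Thus smoothness is of no help to width-one leaky-ReLU+ABS networks. Up to a constant, $x^2$ is as hard as the worst Lipschitz function. The situation changes as soon as the width is two.

**Theorem 3.** *Let $r>0$ and $d_x,d_y\ge1$. For every $f\in\mathcal H^r$ and every $L$, there is a leaky-ReLU network $F$ of width $\max(d_x,d_y,2)$ and depth at most $L$ with*
$$\|f-F\|_{L^p}\le CL^{-2r/d_x}.$$
*For each fixed width $w$, the worst-case error of leaky-ReLU+ABS networks on $\mathcal H^r$ is at least $c_wL^{-2r/d_x}$, where $c_w>0$ is independent of $L$.*

At the critical width, accuracy $\varepsilon$ on $\mathcal H^r$ therefore requires leaky-ReLU+ABS networks of depth
$$\Theta(\varepsilon^{-1})\quad\text{if }d_x=d_y=1\text{ and }r\ge1,\qquad \Theta(\varepsilon^{-d_x/(2r)})\quad\text{if }\max(d_x,d_y)\ge2.$$

### 2.2 Finite sets and the uniform norm

The loss at width one disappears when the input is discrete.

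**Theorem 4.** *Every map $\{0,\dots,N-1\}\to\{0,1\}$ agrees with a function*
$$x\mapsto a\,\bigl|\cdots\bigl||x-b_1|-b_2\bigr|\cdots-b_L\bigr|+a' \tag{2}$$
*with $L=O(\sqrt N)$. Every binary labeling of $N$ distinct $b$-bit integers is realized with $L=O(b\sqrt N)$. Width-one ABS networks of depth $L$ have VC dimension $\Theta(L^2)$.*

Finally, Cai (2023, Section 2.2) suggested that neither ABS nor SIN gives uniform universality at width one. We confirm this.

**Proposition 5.** *Let $f$ interpolate linearly the values $0,2,1,3$ at $0,\frac13,\frac23,1$. Every width-one network $F$ built from ABS, SIN and continuous monotone activations satisfies $\|f-F\|_\infty\ge\frac12$.*

## 3 Rates in dimension one ($w=d_x=d_y=1$)

The Schwarzian derivative of $g$ is $\mathcal Sg=g'''/g'-\frac32(g''/g')^2$.

**Definition 6 (Tame activations).** A continuous $g:\mathbb R\to\mathbb R$ is *$\kappa$-tame* if there is a finite set $V_g\subset\mathbb R$ such that:

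1) $g$ is $C^3$ with $g'\ne0$ on $U_g=g^{-1}(\mathbb R\setminus V_g)$;

2) $2|V_g|+3D_g\le\kappa$, where $D_g$ is the integral of $|g''/g'|$ over those components of $U_g$ on which $\mathcal Sg$ is positive somewhere.

For SIN, take $V_g=\{-1,1\}$. Then $\mathcal Sg=-1-\frac32\tan^2x$, so $D_g=0$.

For the other examples, cut $\mathbb R$ into finitely many intervals and let $V_g$ consist of the values at the cuts. It suffices that inside each interval $g$ is constant, or is $C^3$ with $g'\neq0$ and has either $\mathcal Sg\le0$ or integrable $g''/g'$. Nonconstant affine maps, tanh, sigmoid, softplus and the exponential have $\mathcal Sg\le0$. GELU and SiLU have one critical point, which is nondegenerate, so $\mathcal Sg<0$ near it. As $x\to-\infty$, their Schwarzians are asymptotic to $-x^2/2$ and $-1/2$, respectively. On the rest of the line, $g''/g'$ is integrable.

Some such hypothesis is necessary. Cai's UOE activation interpolates a sequence containing every finite list of distinct positive integers as consecutive terms. Networks with a single UOE neuron are therefore already dense in $C[0,1]$.

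The lower bound comes from the distribution of the output. Let $\mu_F(Y)$ be the Lebesgue measure of $\{x\in[0,1]:F(x)\in Y\}$. Call a bounded open interval $Y$ a *peak* of $F$ if its open middle third $M$ satisfies $\mu_F(M)>\mu_F(Y\setminus M)$.

**Lemma 7.** *A width-one network of depth $L$ with $\kappa$-tame activations has at most $\kappa L+4$ pairwise disjoint peaks.*

The network may have very many turning points, but it has only $O(L)$ turning values. A peak away from these values forces a branch of $F$ to contract a cross-ratio. Branches over disjoint peaks occupy disjoint intervals in every layer, and each neuron can supply only a bounded total contraction. A staircase with many more than $\kappa L$ steps is thus out of reach.

For the upper bound, we use Cai's factorization $f\approx g\circ u$, with $u$ increasing. If $g$ is a sine or a sawtooth, then $u$ must move very quickly between useful values of $g$. Since $\alpha$ is fixed, this costs a logarithmic factor. We remove it by adapting $g$ to $f$, so that most moves are short.

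**Lemma 8.** *Let $f$ be $1$-Lipschitz, $n\ge1$, $N=2^n$ and $\delta=1/N$. Let $c_i$ be the midpoint of the $i$-th cell of length $\delta$. For $i<N$, let $2^{k_i}\delta$ be the length of the smallest dyadic interval containing cells $i$ and $i+1$. There are a $1$-Lipschitz width-one ABS network $g$ of depth at most $4N$ and points $\tau_1<\dots<\tau_N$ such that:*

1) *$|g(\tau_i)-f(c_i)|\le\delta$ for $i\le N$;*

2) *$\delta<\tau_{i+1}-\tau_i\le12\cdot4^{k_i}\delta$ for $i<N$;*

3) *$|g(t)-f(x)|\le2^{k_i+1}\delta$ for $i<N$, $t\in[\tau_i,\tau_{i+1}]$ and $x$ in cell $i$.*

## 4 Connection to Boolean circuits ($w=1$, integer inputs)

An integer input leaves all digits after the binary point free. A single neuron can use them as memory.

**Definition 9 (Circuits).** A circuit has input bits $z_1,\dots,z_b$ and gates $z_{b+1},\dots,z_{b+S}$. Gate $t$ computes $z_t=\mathbf 1[s_t=2]$, where $s_t$ is an affine function of $z_1,\dots,z_{t-1}$ whose value lies in $\{0,1,2\}$ on every input. The output is any real affine function of $z_1,\dots,z_{b+S}$.

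The choices $s=z_i+z_j$ and $s=2-z_i$ give AND and NOT. Ordinary Boolean circuits of fan-in two are therefore covered with constant overhead. Only gates are counted, and $s_t$ may involve any number of earlier bits.

**Lemma 10.** *For every circuit with $b$ inputs and $S$ gates, a width-one ABS network of depth $b+1+4S$ maps each integer $\sum_{i=1}^bz_i2^{b-i}$ to the output of the circuit.*

The neuron holds the partial sums of all gates not yet evaluated, at rapidly decreasing scales. Four folds evaluate the leading gate, erase it, and add its contribution to all later sums at once. Since $S$ gates can have about $S^2$ wires, tables are cheap.

**Lemma 11.** *For every map $\{0,1\}^b\to\{0,1\}^B$, a circuit with $O(\sqrt{B2^b}+B)$ gates has the $B$ output bits among its gates.*

## 5 Achieving the optimal depth ($w\ge2$)

### 5.1 Small circuits for smooth functions

Storing a Taylor polynomial on each cube of side $\varepsilon^{1/r}$ would waste a logarithmic factor. We use slightly larger cubes and look up the remainders in a shared dictionary.

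**Lemma 12.** *For all sufficiently small $\varepsilon>0$, there is $b\le C\log(1/\varepsilon)$ with the following property. For every scalar $f\in\mathcal H^r$, a circuit with at most $C\varepsilon^{-d_x/(2r)}$ gates reads the first $b$ binary digits of each coordinate of $x\in[0,1)^{d_x}$ and computes the digits of a number $q\in2^{-b}\mathbb Z\cap[0,1)$ with $|4q-2-f(x)|\le C\varepsilon$.*

### 5.2 Moving digits without a spare neuron

It remains to feed digits to the circuit. At width one, Lemma 7 shows that rounding the input to $N$ equally likely values takes $\Omega(N)$ layers. With two coordinates we can use the baker's map
$$\mathsf B(x,y)=\Bigl(2x-z,\ \frac{y+z}2\Bigr),\qquad z=\mathbf 1[x\ge\tfrac12],\quad (x,y)\in[0,1)^2.$$
It removes the leading digit of $x$ and puts it in front of the digits of $y$. The receiving coordinate need not be empty.

**Lemma 13.** *There are continuous maps $\mathsf B_\eta:\mathbb R^2\to\mathbb R^2$, for $\eta>0$, such that:*

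1) *on each bounded set, $\mathsf B_\eta$ is a leaky-ReLU network of width $2$ and depth $8$, and is bounded independently of $\eta$;*

2) *at each point of $[0,1)^2$, $\mathsf B_\eta=\mathsf B$ for all sufficiently small $\eta$.*

The encoder and decoder then take $O(\log(1/\varepsilon))$ layers, and Lemmas 10 and 12 supply the memorizer.

## 6 Conclusion

In $L^p$, the critical width costs only a constant factor in depth whenever it is at least two. At width one, tame activations cannot beat the rate $1/L$ on Lipschitz functions, and leaky-ReLU+ABS attains it. What a single neuron lacks is the ability to discretize its input quickly. On discrete inputs, its capacity is already of optimal order.

We have not determined the width-one rate on $\mathcal H^r$ for $r<1$, or whether the logarithm in Theorem 2(3) is needed. Our constructions also use large, precise weights, and we make no claim about bounded weights.

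## References

- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
- V. Dančík. Complexity of Boolean functions over bases with unbounded fan-in gates. *Inform. Process. Lett.* 57, 1996.
- W. de Melo and S. van Strien. *One-Dimensional Dynamics*. Springer, 1993.
- Y. Duan, L. Li, G. Ji and Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909, 2022.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- H. Karloff and W. Ruzzo. The iterated mod problem. *Inform. and Comput.* 80, 1989.
- N. Kim, C. Min and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.
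- A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- C. Liu and M. Chen. ReLU network with width $d+O(1)$ can achieve optimal approximation rate. *ICML*, 2024.
- O. Lupanov. On an approach to the synthesis of control systems: the principle of local coding. *Problemy Kibernet.* 14, 1965.
- C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64, 1990.
- S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021a.
- S. Park, J. Lee, C. Yun and J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021b.
- *Quantitative universal approximation and statistical estimation with narrow ReLU networks.* arXiv:2612.08525, 2026.
- D. Rochau, R. Chan and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
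- J. Shin, N. Kim, G. Hwang and S. Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.
- J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24, 2023.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.
- D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.

## A Proofs of the lemmas

Depths add under composition, and affine maps cost no depth. On a bounded set, a leaky-ReLU or ABS neuron with a large bias acts affinely, so idle coordinates can be carried along.

### A.1 Proof of Lemma 7

For an interval divided into consecutive parts of lengths $\ell,m,\rho>0$, define the cross-ratio
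$$\operatorname{cr}=\frac{m(\ell+m+\rho)}{\ell\rho}.$$
Nonconstant affine maps preserve it. Let $g$ be $C^3$ with $g'\neq0$ on the closed interval. We use two facts.

(a) If $\mathcal Sg\le0$, then applying $g$ does not decrease $\operatorname{cr}$. For $\mathcal Sg<0$, this is the classical expansion of cross-ratios (de Melo & van Strien, 1993, Section IV.1). The weak inequality follows by applying that result to $\tanh(\epsilon g)/\epsilon$ and letting $\epsilon\to0$.

(b) In all cases, $g$ decreases $\log\operatorname{cr}$ by at most $2\int|g''/g'|$, the integral being over the interval. Indeed, by the mean value theorem, $\operatorname{cr}$ is multiplied by a product of two ratios of values of $|g'|$.

A constant network has at most one peak in a disjoint family, so assume that every $A_i$ in (1) is invertible. Write $F=R_i\circ g_i\circ H_i$, where $H_i$ is the input to neuron $i$. Set
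$$V=\{F(0),F(1)\}\cup\bigcup_{i=1}^LR_i(V_{g_i}).$$
If $x\in[0,1]$ and $F(x)\notin V$, then $0<x<1$ and $H_i(x)\in U_{g_i}$ for all $i$. In particular, $F'(x)\ne0$.

In a disjoint family of peaks, at most $2|V|$ have closures meeting $V$. Let $Y_1,\dots,Y_K$ be the others. On the closure of any component of $F^{-1}(Y_j)\cap[0,1]$ we have $F'\ne0$, and the endpoints map to $\partial Y_j$. Each component therefore maps monotonically onto $Y_j$.

Since $Y_j$ is a peak, on some component $J_j$ the preimages of the three thirds have lengths satisfying $m>\ell+\rho$. Their cross-ratio exceeds $2(\ell+\rho)^2/(\ell\rho)\ge8$. The three thirds themselves have cross-ratio $3$. Along $J_j$, the layers thus decrease $\log\operatorname{cr}$ by more than $\log(8/3)$ in total.

Fix $i$. The intervals $H_i(J_1),\dots,H_i(J_K)$ are disjoint, because $R_i\circ g_i$ maps them onto disjoint sets. The closure of each lies in one component of $U_{g_i}$. By (a) and (b), the decreases at layer $i$, summed over $j$, are at most $2D_{g_i}$. Hence $K\log(8/3)\le2\sum_iD_{g_i}$, which gives $K\le3\sum_iD_{g_i}$. The number of peaks is at most
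$$2|V|+K\le4+\sum_i\bigl(2|V_{g_i}|+3D_{g_i}\bigr)\le4+\kappa L.\qquad\blacksquare$$

### A.2 Proof of Lemma 8

A *walk* is a continuous piecewise linear function $g:[0,T]\to\mathbb R$ with slopes $\pm1$. To *retrace* a length $\ell\le T$ is to extend it to $[0,T+\ell]$ by $g(T+t)=g(T-t)$. The extended walk is $t\mapsto g(T-|t-T|)$. Thus an affine walk followed by $m$ retracings is a $1$-Lipschitz width-one ABS network of depth $m$.

For a dyadic interval $I$ with midpoint $c_I$, put
$$Y_I=[f(c_I)-|I|,\ f(c_I)+|I|].$$
Then $f(I)\subset Y_I$, and $Y_{I'}\subset Y_I$ for both halves $I'$ of $I$.

We define a procedure $\mathrm{Visit}(I)$, which applies whenever the current walk ends with a monotone crossing of $Y_I$ from one endpoint to the other. If $I$ is cell $i$, it records the current end time as $\tau_i$. Otherwise, it performs the following steps for the left half $I'$ and then for the right half.

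1. Retrace the crossing of $Y_I$ up to the farther endpoint of $Y_{I'}$. The walk now ends with a monotone crossing of $Y_{I'}$.
2. Run $\mathrm{Visit}(I')$.
3. In one retracing, go back over everything added in steps 1 and 2 and over the preceding crossing of $Y_I$. The walk again ends with a monotone crossing of $Y_I$.

Start with a monotone crossing of $Y_{[0,1]}$ and run $\mathrm{Visit}([0,1])$. This uses $4(N-1)$ retracings, and property 1 holds by construction.

By induction, every value added by $\mathrm{Visit}(I)$ lies in $Y_I$. Let $\Lambda_k$ be the largest length added when $|I|=2^k\delta$. Each half contributes at most $2\Lambda_{k-1}+3|Y_I|$, so
$$\Lambda_0=0,\qquad\Lambda_k\le4\Lambda_{k-1}+12\cdot2^k\delta.$$
It follows that $\Lambda_k\le12(4^k-2^k)\delta$.

Let $I$ be the smallest dyadic interval containing cells $i$ and $i+1$. Then $[\tau_i,\tau_{i+1}]$ lies within the time added by $\mathrm{Visit}(I)$, and it contains a full crossing of $Y_I$. This proves properties 2 and 3. $\blacksquare$

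### A.3 Proof of Lemma 10

*Reading the input.* We first compute an arbitrary affine function of the input bits with $b+1$ neurons. Put $\xi_i=2z_i-1$ for $i\le b$, and $\xi_{b+1}=1$. Up to a constant factor, the function is $\sum_{j=1}^{b+1}\gamma_j\xi_j$ with $\sum_j|\gamma_j|<2^{-b-1}$. Define
$$r_i=\sum_{j\le i}\gamma_j\xi_j+\sum_{i<j\le b+1}2^{-j}\xi_j.$$
Then $r_0$ is affine in the input integer. For $1\le i\le b+1$, the second sum in $r_{i-1}$ has sign $\xi_i$ and absolute value at least $2^{-b-1}$. So $r_{i-1}$ has sign $\xi_i$, and
$$|r_{i-1}|-2^{-i}+\gamma_i=\xi_ir_i.$$
The left side depends only on $|r_{i-1}|$, so these steps can be chained. After $b+1$ steps we obtain $\xi_{b+1}r_{b+1}=\sum_j\gamma_j\xi_j$.

*One gate.* The fold $\Phi_a(v)=a-|v-a|$ fixes $v\le a$ and sends $v\ge a$ to $2a-v$. For $|c|\le\frac18$, let
$$M_{j,c}=\Phi_{j-3/4+c/2}\circ\Phi_{j-1/4}.$$
This map fixes every $v\le j-\frac78$. For $|\rho|\le\frac18$, its two folds act by
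$$j+\rho\ \mapsto\ j-\tfrac12-\rho\ \mapsto\ j-1+\rho+c.$$
Consequently, for $s\in\{0,1,2\}$ and $|\rho|,|c|\le\frac1{16}$,
$$M_{1,0}\circ M_{2,c}(s+\rho)=\rho+c\,\mathbf 1[s=2]. \tag{3}$$

*The whole circuit.* Put $T=b+S+1$, and let $s_T$ be the output. Let $a_{jt}$ be the coefficient of $z_t$ in $s_j$. Let $s_j^{(t)}$ be $s_j$ with the terms in $z_t,z_{t+1},\dots$ omitted. For $b+1\le t\le T$, define
$$v_t=\sum_{j=t}^TQ^{t-j}s_j^{(t)}=s_t+\rho_t,\qquad c_t=\sum_{j=t+1}^TQ^{t-j}a_{jt}.$$
Choose $Q$ so large that $|\rho_t|,|c_t|\le\frac1{16}$ for all $t$ and all inputs.

The number $v_{b+1}$ is affine in the input bits, so the first step computes it. Since $v_{t+1}=Q(\rho_t+c_tz_t)$, equation (3) computes $v_{t+1}$ from $v_t$ with four neurons. Finally, $v_T=s_T$. $\blacksquare$

### A.4 Proof of Lemma 11

Split the input into a row address of $b_1$ bits and a column address of $b_2$ bits. The indicators $R_i$ of all rows and $K_j$ of all columns take $O(2^{b_1}+2^{b_2})$ gates, by appending one literal at a time.

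Let $T_l(i,j)$ be the $l$-th bit of the table entry. For each $j$ and $l$, use a gate $z_{jl}$ with
$$s=K_j+\sum_iT_l(i,j)R_i.$$
Exactly one $R_i$ equals $1$, so $s\in\{0,1,2\}$. The $l$-th output bit is $\sum_jz_{jl}$, which is also the gate with $s=1+\sum_jz_{jl}$.

There are $O(2^{b_1}+B2^{b_2})$ gates in all. Take $2^{b_2}$ to be the largest power of two not exceeding $\max(1,\sqrt{2^b/B})$. $\blacksquare$

### A.5 Proof of Lemma 12

Write $d=d_x$ and $\ell=\log_2(1/\varepsilon)$. Let $h$ be the largest integer power of two with $h\le\varepsilon^{1/r}(\lambda\ell)^{1/d}$, where the constant $\lambda>0$ is chosen below. For small $\varepsilon$, we have $\varepsilon^{1/r}\le h\le1$.

On the dyadic cube of side $h$ with lower corner $a$, write
$$f(a+hy)=P_a(hy)+h^rg_a(y),\qquad y\in[0,1]^d,$$
where $P_a$ is the degree-$k$ Taylor polynomial of $f(a+\cdot)$. Its coefficients are bounded by $1$. All the $g_a$ lie in a fixed multiple of $\mathcal H^r$.

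By Kolmogorov & Tikhomirov (1959), for $0<\tau\le1$ that ball contains a $\tau$-net in the uniform norm with at most $2^{C_0\tau^{-d/r}}$ elements, where $C_0=C_0(r,d)$. Take $\tau=\varepsilon h^{-r}$ and $\lambda=d/(2rC_0)$. Then $\tau^{-d/r}\le\lambda\ell$, so the net $\{\psi_j\}$ has at most $\varepsilon^{-d/(2r)}$ elements. Choose $j(a)$ with $\|g_a-\psi_{j(a)}\|_\infty\le\tau$.

For $x=a+hy$ with $y\in[0,1)^d$, let $\hat y$ be the truncation of $y$ to $\lceil\log_2(1/\tau)/\min(r,1)\rceil$ digits per coordinate. It takes at most $C\ell^C$ values, and $|g_a(y)-g_a(\hat y)|\le C\tau$. Choose $b$ with $\ell\le b\le C\ell$ so that the digits of $a$ and $\hat y$ occur among the first $b$ digits of $x$. Let $\hat x$ be the truncation of $x$ to $b$ digits.

We use two tables, with numerical entries rounded to multiples of $2^{-b}$.

- The first maps $a$ to $j(a)$ and the coefficients of $P_a$. It has $h^{-d}=O(\varepsilon^{-d/r}/\ell)$ entries of $O(\ell)$ bits. By Lemma 11, it takes $O(\varepsilon^{-d/(2r)})$ gates.
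- The second maps $(j,\hat y)$ to $h^r\psi_j(\hat y)$. It has $O(\varepsilon^{-d/(2r)}\ell^C)$ entries of $O(\ell)$ bits, so it takes $O(\varepsilon^{-d/(4r)}\ell^{C})$ gates.

Schoolbook arithmetic with $O(\ell^2)$ further gates evaluates $P_a(\hat x-a)+h^r\psi_{j(a)}(\hat y)$ from the rounded data. The result $\tilde f$ differs from $f(x)$ by at most $C2^{-b}+Ch^r\tau\le C\varepsilon$. For small $\varepsilon$, the number $(\tilde f+2)/4$ lies in $[0,1)$. Let $q$ be its truncation to $b$ digits. $\blacksquare$

### A.6 Proof of Lemma 13

We have $\sigma^{-1}(t)=-\sigma(-t)/\alpha$ and $\sigma(t)-\alpha t=(1-\alpha)\max(t,0)$. On a bounded set, the shear
$$(x,y)\mapsto\bigl(x,\ y+a\max(x-t_0,0)\bigr)$$
therefore takes two layers. Apply $\sigma$ to $x-t_0$, add $a/(1-\alpha)$ times the result to $y$, undo $\sigma$, and correct by an affine map.

Let $\theta_\eta$ equal $0$ on $(-\infty,\frac12-\eta]$, equal $1$ on $[\frac12,\infty)$, and be linear in between. Define $\mathsf B_\eta(x,y)=(x',y')$ by
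$$y'=\frac{y+\theta_\eta(x)}2,\qquad x'=2x-\theta_\eta(y').$$
Each ramp takes two shears, so the depth is $8$. The bound follows from $0\le\theta_\eta\le1$.

For each fixed $t$, we have $\theta_\eta(t)=\mathbf 1[t\ge\frac12]$ for all small $\eta$. Also, for $y\in[0,1)$ and $z\in\{0,1\}$, the inequality $(y+z)/2\ge\frac12$ holds exactly when $z=1$. This proves property 2. $\blacksquare$

## B Proofs of the main results

### B.1 Proof of Theorem 1

Let $N=2(\kappa L+4)\le10\kappa L$. Define a staircase $f_0$ as follows. On $[\frac{j-1}N,\frac jN]$, it rises linearly from $\frac{j-1}N$ to $\frac{j-1/2}N$ over the first eighth, is constant over the middle three quarters, and rises linearly to $\frac jN$ over the last eighth. Then $f_0/4\in\mathcal H^1$.

Given $F$, let $e$ be the measure of $\{x:|F(x)-f_0(x)|\ge\frac1{6N}\}$. Let $Y_j=(\frac{j-1}N,\frac jN)$, with open middle third $M_j$. Outside this exceptional set, $F$ maps the $j$-th flat part into $M_j$. Hence
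$$\sum_{j=1}^N\mu_F(Y_j\setminus M_j)\le\tfrac14+e.$$
By Lemma 7, at least $N/2$ of the $Y_j$ are not peaks. Summing over those indices gives
$$\tfrac38-e\le\sum\mu_F(M_j)\le\sum\mu_F(Y_j\setminus M_j)\le\tfrac14+e.$$
Thus $e\ge\frac1{16}$, and $\|F-f_0\|_{L^1}\ge\frac1{96N}$. Applying this to $4F$ gives
$$\|F-f_0/4\|_{L^1}\ge\frac1{384N}\ge\frac1{3840\,\kappa L}.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

*Part 1.* The maps $\sigma(t)/\alpha$ and $-\sigma(-t)$ fix $t\le0$ and multiply $t\ge0$ by $\alpha^{-1}$ and $\alpha$, respectively. Treating breakpoints from left to right, we see that a continuous function with successive slopes $\alpha^{j_0},\dots,\alpha^{j_m}$, where $j_i\in\mathbb Z$, is a width-one leaky-ReLU network of depth $\sum_i|j_i-j_{i-1}|$.

Take $g$, $\tau_i$ and $k_i$ from Lemma 8. For $i<N$, let $s_i$ be the least power of $1/\alpha$ with $s_i\ge1+12\cdot4^{k_i}2^{pk_i}$. On cell $i$, let $u$ rise from $\tau_i$ to $\tau_{i+1}$, first with slope $1$ and then with slope $s_i$. By property 2, the steep part has length
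$$0<\frac{\tau_{i+1}-\tau_i-\delta}{s_i-1}\le2^{-pk_i}\delta.$$
On the last cell, let $u$ have slope $1$.

Where the slope is $1$, property 1 and the Lipschitz bounds give $|g\circ u-f|\le3\delta$. By property 3, the steep part of cell $i$ contributes at most
$$2^{-pk_i}\delta\,(2^{k_i+1}\delta)^p=2^p\delta^{p+1}$$
to $\|g\circ u-f\|_{L^p}^p$. Hence $\|g\circ u-f\|_{L^p}\le5\delta$.

Exactly $N2^{-k}$ indices have $k_i=k$. The depth of $u$ is therefore
$$2\sum_i\log_{1/\alpha}s_i\le C\sum_ik_i\le CN\sum_{k\ge1}k2^{-k}=2CN.$$
So depth $O(N)$ gives error $5/N$. For bounded $L$, a constant function suffices.

*Part 2.* The derivative $f'$ is continuous and nonconstant. We can therefore choose compact intervals $J_1,J_2$ of positive length on which $f'\neq0$, such that $\log|f'|$ maps them to disjoint subsets of the circle $\mathbb R/(\log\alpha)\mathbb Z$. Let $2\theta_0>0$ be the distance between these subsets.

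All nonzero slopes of a width-one leaky-ReLU+ABS network $F$ lie in $\pm a\,\alpha^{\mathbb Z}$ for a single $a>0$. On one of the two intervals, call it $J$, the class of $\log|f'|$ stays at distance at least $\theta_0$ from that of $\log a$. With $\theta=1-e^{-\theta_0}$, every slope $s$ of $F$ satisfies
$$|s-f'(x)|\ge\theta|s|\qquad(x\in J). \tag{4}$$

With $R_i$ as in A.1, let $V=F(\partial J)\cup\{R_1(0),\dots,R_L(0)\}$. The endpoints of every maximal affine piece $I$ of $F|_J$ map into $V$. Put $m=\min_J|f'|$ and $h=m|J|/(8(L+2))$. The set
$$J_0=\{x\in J:\operatorname{dist}(f(x),V)\le2h\}$$
has measure at most $4h(L+2)/m=|J|/2$. There are two kinds of pieces.

- If $|F(I)|<h$, then $F$ stays within $h$ of $V$ on $I$. Hence $|F-f|\ge h$ on $I\setminus J_0$.
- If $|F(I)|=|s||I|\ge h$, then (4) shows that $F-f$ is monotone on $I$, with derivative at least $\theta|s|$ in absolute value. Hence $\int_I|F-f|\ge\theta|s||I|^2/4\ge\theta h|I|/4$.

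Summing over the pieces gives
$$\|F-f\|_{L^p}\ge\|F-f\|_{L^1}\ge\frac{\theta h|J|}8=\frac{\theta m|J|^2}{64(L+2)}.$$
There are only two choices of $J$, and both depend only on $f$ and $\alpha$.

*Part 3.* Repeat the construction of $u$ with $g=\sin$ and $\tau_i=2\pi i+\arcsin f(c_i)$, so that $\pi\le\tau_{i+1}-\tau_i\le3\pi$. Let each $s_i$ be the least power of $1/\alpha$ exceeding $1+3\pi\delta^{-p-1}$. The steep parts have total length at most $\delta^p$, and the error on them is at most $2$. Elsewhere it is at most $3\delta$. So depth $O(N\log N)$ gives error $5/N$. $\blacksquare$

### B.3 Proof of Theorem 3

*Upper bound.* Let $w=\max(d_x,d_y,2)$. Fix a small $\varepsilon$, and apply Lemma 12 to each component of $f$ to obtain $q_1,\dots,q_{d_y}$. Pad $x\in[0,1)^{d_x}$ with zeros to $w$ coordinates. We first describe the computation with the exact map $\mathsf B$.

1) **Encoder.** For $i=1,\dots,w-1$, apply $\mathsf B^b$ to coordinates $(i,w)$. The first $wb$ digits of coordinate $w$ are now the first $b$ digits of all the original coordinates, in a fixed order. Set coordinate $1$ to zero and apply $\mathsf B^{wb}$ to coordinates $(w,1)$. Then $2^{wb}$ times coordinate $1$ is an integer consisting of exactly these digits.

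2) **Memorizer.** By Lemma 10, a width-one ABS network of depth $O(\varepsilon^{-d_x/(2r)})$ maps this integer to the number in $[0,1)$ whose digits are those of $q_2$ reversed, ..., those of $q_{d_y}$ reversed, and then those of $q_1$. Since $|t|=(\sigma(t)+\sigma(-t))/(1-\alpha)$, this is a leaky-ReLU network of width two and the same depth.

3) **Decoder.** Put this number in coordinate $1$ and zeros elsewhere. For $j=2,\dots,d_y$, apply $\mathsf B^b$ to coordinates $(1,j)$. This gives $(q_1,\dots,q_{d_y})$. Output $(4q_j-2)_j$.

The output is within $C\varepsilon$ of $f(x)$. The decoder receives only finitely many values, so we can replace $\mathsf B$ there by one fixed $\mathsf B_{\eta_0}$ without changing the output.

Now replace $\mathsf B$ by $\mathsf B_\eta$ in the encoder. On the cube, the resulting map $F_\eta$ is a leaky-ReLU network of width $w$ and depth $O(\varepsilon^{-d_x/(2r)})$, and this depth is independent of $\eta$. The encoder is bounded independently of $\eta$ and is followed by a fixed continuous map, so the $F_\eta$ are uniformly bounded. At each $x\in[0,1)^{d_x}$, $F_\eta(x)$ equals the exact output for all small $\eta$. Dominated convergence gives $\|F_\eta-f\|_{L^p}\le2C\varepsilon$ for small $\eta$.

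Take $\varepsilon$ to be a large constant multiple of $L^{-2r/d_x}$. For bounded $L$, use the zero network.

*Lower bound.* This part is known (Siegel, 2023), and we include the short argument. It suffices to treat $p=1$ and one output. Write $d=d_x$. Our networks all belong to one ReLU architecture of width $2w$ and depth $L$. By Goldberg & Jerrum (1995), the sets $\{F>0\}$ have VC dimension at most $D=\lceil C_wL^2\rceil$.

Let $n$ be the least integer with $N=n^d\ge100D$. Let $\phi$ be smooth, supported in $(0,1)^d$, and equal to $1$ on $K=[\frac14,\frac34]^d$. For a small constant $c$, the functions
$$f_\xi(x)=cn^{-r}\sum_{i\in\{0,\dots,n-1\}^d}\xi_i\,\phi(nx-i),\qquad\xi\in\{\pm1\}^N,$$
lie in $\mathcal H^r$. Choose any network $F_\xi$ for each $\xi$.

Fix $y\in K$. By Sauer's lemma, the networks produce at most $(eN/D)^D\le e^{N/16}$ sign patterns on the points $(i+y)/n$. By Hoeffding's inequality, a uniformly random $\xi$ is within Hamming distance $N/4$ of a given pattern with probability at most $e^{-N/8}$. So, with probability at least $\frac12$, the error of $F_\xi$ is at least $cn^{-r}$ at $N/4$ or more of these points. Integrating over $y$ gives
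$$\mathbb E\|F_\xi-f_\xi\|_{L^1}\ge\tfrac18|K|\,cn^{-r}\ge c_wL^{-2r/d}.\qquad\blacksquare$$

### B.4 Proof of Theorem 4

Since $|uv+b|=|u|\,|v+b/u|$ for $u\ne0$, every width-one ABS network has the form (2). The first claim follows from Lemmas 10 and 11 with $B=1$. It gives VC dimension $\Omega(L^2)$, and Goldberg & Jerrum (1995) give $O(L^2)$.

For $N$ arbitrary $b$-bit integers, sort them into at most $m=\lceil\sqrt N\rceil$ consecutive groups of size $m$, padding the last group by repetition. Comparisons with constants compute the indicator of the group containing the input, using $O(bm)$ gates. For each $j\le m$, the digits and label of the $j$-th member of that group are $\{0,1\}$-valued affine functions of the indicators, so each takes one gate. Comparing these $m$ members with the input and selecting the matching label takes $O(bm)$ more gates. Now apply Lemma 10. $\blacksquare$

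### B.5 Proof of Proposition 5

Call $[a,b]$ *tight* for a continuous function $g$ if $g(a)\ne g(b)$ and neither value is attained in $(a,b)$. By connectedness, all interior values then lie strictly between $g(a)$ and $g(b)$.

Consider the continuous functions that are monotone on each of their tight intervals. They include all monotone functions. They include ABS and SIN, whose turning points are global extrema and so cannot lie inside a tight interval. They are also closed under composition. Indeed, a tight interval for $g\circ h$ is tight for $h$, so $h$ is monotone on it, and its image is tight for $g$. Hence $F$ is monotone on each of its tight intervals.

Suppose that $\|F-f\|_\infty<\frac12$. Then $F(0)<\frac12$ and $F>\frac12$ on $[\frac13,1]$, so the last point $a\in[0,1]$ with $F(a)=\frac12$ satisfies $a<\frac13$. Similarly, the first point $b\in[0,1]$ with $F(b)=\frac52$ satisfies $b>\frac23$. The interval $[a,b]$ is tight, so $F$ is nondecreasing on it. This contradicts $F(\frac13)>\frac32>F(\frac23)$. $\blacksquare$
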